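# Harmonic Block Splitting Iteration Method for Uniquely Solvable Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-diagonal and anti-block-diagonal splitting (BAS) iteration for the absolute value equation (AVE) averages past absolute values with geometric weights. We replace them by the weights $1,\frac12,\frac13,\dots$ and drop the shift. The resulting method has no parameter and solves linear systems only with $A$. It converges from every starting point whenever the AVE is uniquely solvable for all right-hand sides. This follows from a fixed point theorem that needs neither contractivity nor monotonicity and permits bounded delays. The proved rate is sublinear. A stationary variant converges linearly, with a number of blocks linear in the condition number and a number of steps exponential in it. Both orders are optimal for the class of maps in the fixed point theorem. Among power weights, only the harmonic ones are stable for all uniquely solvable AVEs.

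**Keywords:** Absolute value equation · Block splitting · Mean value iteration · P-matrix · Global convergence

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We study splitting iterations for the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

with $|x|$ taken entrywise. We call (1) *uniquely solvable* if it has exactly one solution for every $b$. Such equations correspond to linear complementarity problems with P-matrices [2,3].

Every uniquely solvable AVE can be solved by the sign accord algorithm [2] or by a globalized Newton method [4]. These methods change the coefficient matrix from step to step. Gradient methods for merit functions [5] avoid this, but use the transpose and a step size rule. Among the methods with one fixed matrix are the Picard method [6], the SOR-like method [7] and the Douglas–Rachford method [8]. Their convergence theorems assume contractivity or monotonicity, for instance $\rho(|A^{-1}|)<1$ or $\|A^{-1}\|\le1$. The recent coordinate method in [9] also concerns monotone equations.

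In [1], Li and Wu put $y=|x|$ and split the resulting two-by-two block system.

**The BAS method.** For $k=0,1,\dots$, compute

$$x^{(k+1)}=(\alpha I+A)^{-1}(\alpha x^{(k)}+y^{(k)}+b),\qquad y^{(k+1)}=\frac{|x^{(k)}|+\alpha y^{(k)}}{1+\alpha}. \tag{2}$$

Their convergence condition is $(1+\alpha)\|(\alpha I+A)^{-1}\|<1$, which for $\alpha\ge0$ forces $\|A^{-1}\|<1$. Unique solvability is much weaker: it allows even the spectral radius of $A^{-1}$ to be arbitrarily large (Lemma 4).

In (2), $y^{(k)}$ is a mean of earlier absolute values with geometric weights. We show that harmonic weights close the whole gap between the two conditions. The reason is not special to (1). Harmonic averaging finds the fixed point of every self-map $T$ of a closed convex set in a Banach space such that, for some $\kappa>0$ and all $v,w$,

$$\|Tv-Tw\|\le\kappa\,\|v-w-t(Tv-Tw)\|\qquad(0\le t\le1). \tag{3}$$

The constant $\kappa$ may be large and need not be known. For a linear map of $\mathbb R^n$, (3) says only that no eigenvalue lies in $[1,\infty)$.

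Averaging of iterates goes back to Mann [10], and harmonic means are a classical summation method [11]. The usual global theory concerns nonexpansive or pseudocontractive maps [12]. For linear maps, summability methods reach spectra far outside the unit disk [13,14], and their nonlinear versions converge locally [15]. Separated time scales, one for each coordinate, were used for linear systems by Fisher and Fuller [16]. To our knowledge, global convergence of a mean value iteration under (3) is new, as is convergence of a parameter-free fixed-matrix splitting for all uniquely solvable AVEs.

The paper is arranged as follows. Section 2 introduces the harmonic BAS (HBAS) method and proves its convergence. Section 3 gives a stationary method with finitely many blocks. Section 4 examines how far the weights and the cost can be improved. Section 5 contains the conclusions.

## 2 The HBAS Method

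We write (1) as $Ax-y=b$, $y=|x|$, and take $\alpha=0$ in the first block of (2). Let $H_k=1+\frac12+\dots+\frac1k$. On $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm.

**The HBAS iteration method:** Let $A$ be nonsingular. From any pair $(x^{(0)},y^{(0)})$, compute for $k=0,1,\dots$

$$x^{(k+1)}=A^{-1}(y^{(k)}+b),\qquad y^{(k+1)}=\frac1{H_{k+1}}\sum_{j=0}^{k}\frac{|x^{(k-j)}|}{j+1}. \tag{4}$$

**Lemma 1.** [2,3] *The AVE (1) is uniquely solvable if and only if $A-D$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$.*

In that case let $\kappa(A)=\max_D\|(A-D)^{-1}\|$, the maximum being over these $D$. This is the condition number of Zamani and Hladík [17].

**Lemma 2.** *If (1) is uniquely solvable, then $Tv=|A^{-1}(v+b)|$ satisfies (3) on $\mathbb R^n$ with $\kappa=\kappa(A)$.*

*Proof.* Let $z=A^{-1}(v-w)$. Then $Tv-Tw=Dz$ for some diagonal $D$ with entries in $[-1,1]$, and $v-w-t(Tv-Tw)=(A-tD)z$. Now $\|Dz\|\le\|z\|\le\kappa(A)\|(A-tD)z\|$. □

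For a sequence $u_1,u_2,\dots$ in a normed space, denote

$$v_k=\frac1{H_k}\sum_{i=1}^k\frac{u_i}{k+1-i},\qquad \varphi(k,l)=\sqrt{\frac1l-\frac1k},\qquad M_K=\max_{1\le l<k\le K}\frac{\|u_k-u_l\|}{\varphi(k,l)}. \tag{5}$$

The next lemma is the key step. It says that each chord of $(v_k)$ is nearly a multiple $t\in[0,1]$ of the corresponding chord of $(u_k)$. Under (3), this can happen only when the chords are short.

**Lemma 3.** *Let $1\le l<k\le K$ and $t=H_{k-l}/H_k$. Then*

$$\|v_k-v_l-t(u_k-u_l)\|\le\frac{9M_K}{H_l}\,\varphi(k,l). \tag{6}$$

*If the set of all $u_i$ has diameter at most $R$, then also $\|v_{l+1}-v_l\|\le2R/H_{l+1}$.*

*Proof.* Let $h=k-l$. Expanding $v_k-u_l$ and $v_l-u_l$ by (5) and subtracting gives

$$v_k-v_l-t(u_k-u_l)=\frac1{H_k}\sum_{j=1}^h\frac{u_{k+1-j}-u_k}{j}-\sum_{j=1}^l c_j\,(u_{l+1-j}-u_l), \tag{7}$$

where

$$c_j=\frac1{H_l\,j}-\frac1{H_k(j+h)}\ge0,\qquad \sum_{j=1}^lc_j=t.$$

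For $h=1$ the first sum in (7) vanishes and $t=1/H_{l+1}$. This gives the last assertion.

For $j\le h$ we have $\varphi(k,k+1-j)\le\sqrt{j/(kl)}$. Since $\sum_{j\le h}j^{-1/2}\le2\sqrt h$, the first term on the right of (7) has norm at most $2M_K\varphi(k,l)/H_l$.

For $j\le l$ we have $H_k-H_l\le h/l\le h/j$, so

$$c_j=\frac{h}{H_l\,j(j+h)}+\frac{H_k-H_l}{H_lH_k(j+h)}\le\frac{2h}{H_l\,j(j+h)}.$$

Moreover, $\varphi(l,l+1-j)\le\sqrt{j/(l(l+1-j))}$. Thus the second sum in (7) has norm at most

$$\frac{2hM_K}{H_l\sqrt l}\sum_{j=1}^l\frac1{(j+h)\sqrt{j(l+1-j)}}\le\frac{2hM_K}{H_l\sqrt l}\int_0^l\frac{ds}{(s+h)\sqrt{s(l-s)}}=\frac{2\pi M_K}{H_l}\varphi(k,l).$$

Here the $j$th term is at most the integrand on $(j-1,j)$, and the substitution $s=l\sin^2\vartheta$ shows that the integral is $\pi/\sqrt{hk}$. Since $2+2\pi<9$, (6) follows. □

We now give the main fixed point theorem. Condition (8) allows $T$ to be evaluated at delayed iterates.

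**Theorem 1.** *Let $\Omega$ be a closed convex subset of a Banach space and $T:\Omega\to\Omega$. Assume one of the following:*

*(a) (3) holds for all $v,w\in\Omega$;*

*(b) $\Omega$ has finite diameter $R$, and for some $\delta>0$, (3) holds whenever $\|v-w\|\le\delta$.*

*Let $u_k\in\Omega$ and let $v_k$ be given by (5). Suppose that, for some $L\ge0$ and some integer $d\ge1$,*

$$\|u_k-Tv_k\|\le L\sum_{p=k-d+1}^k\|v_p-v_{p-1}\|\qquad(k>d). \tag{8}$$

*Then $T$ has a fixed point $v^*$, unique in case (a), such that*

$$\|v_k-v^*\|\le\frac{9l_0}{\sqrt k}\,\max_{i,j\le l_0}\|u_i-u_j\|\qquad(k\ge1). \tag{9}$$

*The integer $l_0$ depends only on $\kappa,L,d$ and, in case (b), $R/\delta$.*

*Proof.* Let $\Gamma=1$ in case (a) and $\Gamma=\max\{1,2R/\delta\}$ in case (b). Choose $l_0\ge2d$ with

$$H_{l_0-d}\ge2\Gamma(1+\kappa)(9+80Ld).$$

Fix $K>l_0$, and write $M=M_K$ and $e_k=u_k-Tv_k$. We first prove that

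$$\|u_k-u_l\|\le\tfrac12M\varphi(k,l)\qquad(l_0\le l<k\le K). \tag{10}$$

Lemma 3 for consecutive indices gives

$$\|v_p-v_{p-1}\|\le\frac{10M}{(p-1)H_{p-1}}\qquad(2\le p\le K).$$

In the sums (8) for $e_l$ and $e_k$ we have $p-1\ge l-d\ge l/2$. Also $\varphi(k,l)\ge1/(2l)$. Hence

$$\|e_k\|+\|e_l\|\le\frac{80LdM}{H_{l-d}}\varphi(k,l).$$

Let $B(k,l)=(9+80Ld)M\varphi(k,l)/H_{l-d}$. With $t$ as in Lemma 3, we get

$$\|v_k-v_l-t(Tv_k-Tv_l)\|\le B(k,l),\qquad \|e_k\|+\|e_l\|\le B(k,l).$$

Whenever (3) applies to $v_k,v_l$, it gives $\|Tv_k-Tv_l\|\le\kappa B(k,l)$, and therefore

$$\|u_k-u_l\|\le(1+\kappa)B(k,l),\qquad \|v_k-v_l\|\le(1+\kappa)B(k,l). \tag{11}$$

For such pairs, (10) follows from the choice of $l_0$.

It remains to treat case (b) with $\|v_k-v_l\|>\delta$. Since $H_l\ge4R/\delta$, Lemma 3 shows that consecutive means from $v_l$ onward differ by at most $\delta/2$. So some $k'\in(l,k]$ satisfies $\delta/2\le\|v_{k'}-v_l\|\le\delta$. Applying (11) to $k',l$ gives

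$$\delta/2\le(1+\kappa)B(k',l)\le(1+\kappa)B(k,l).$$

Thus $\|u_k-u_l\|\le R\le\Gamma(1+\kappa)B(k,l)$, and (10) holds again.

For $l<l_0<k\le K$, (10) gives

$$\|u_k-u_l\|\le\tfrac12M\varphi(k,l_0)+M_{l_0}\varphi(l_0,l)\le(\tfrac12M+M_{l_0})\varphi(k,l).$$

The same final bound holds for $k\le l_0$. Hence $M\le\frac12M+M_{l_0}$, that is, $M_K\le2M_{l_0}$ for every $K$. It follows that $(u_k)$ is a Cauchy sequence, and its limit $v^*\in\Omega$ satisfies $\|u_k-v^*\|\le2M_{l_0}/\sqrt k$. Further,

$$\|v_k-u_k\|\le\frac{2M_{l_0}}{H_k\sqrt k}\sum_{j=1}^k\frac1{\sqrt{j(k+1-j)}}\le\frac{2\pi M_{l_0}}{\sqrt k}.$$

Since $\varphi(k,l)\ge1/l_0$ for $l<k\le l_0$, these two bounds give (9).

By (8), $e_k\to0$. By (3) with $t=0$, $T$ is continuous. Hence $Tv^*=v^*$. In case (a), uniqueness follows from (3) with $t=1$. □

**Theorem 2.** *Let $A$ be nonsingular. The following statements are equivalent:*

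*(i) the AVE (1) is uniquely solvable;*

*(ii) for every $b$, the HBAS iterates $x^{(k)}$ converge to a limit independent of the initial pair.*

*When they hold, the limit is the solution $x^*$, and*

$$\|x^{(k)}-x^*\|\le\frac{CE_0}{\sqrt k}\quad(k\ge1),\qquad E_0=\max\{\|x^{(0)}-x^*\|,\ \|y^{(0)}-|x^*|\|\},$$

*where $C$ depends only on $\kappa(A)$.*

*Proof.* Assume (i), and take $T$ and $\kappa$ from Lemma 2. Put $u_k=|x^{(k-1)}|$. Then $v_k=y^{(k)}$, and $u_k=Tv_{k-2}$ for $k>2$. By (3) with $t=0$, (8) holds with $d=2$ and $L=\kappa$. The fixed point of $T$ is $|x^*|$.

Since $\|A^{-1}\|\le\kappa$, induction in (4) gives $\|x^{(j)}-x^*\|\le(1+\kappa)^jE_0$. Thus the maximum in (9) is at most $2(1+\kappa)^{l_0}E_0$. The estimate now follows from (9) and $x^{(k+1)}-x^*=A^{-1}(y^{(k)}-|x^*|)$.

Assume (ii), and let $\bar x$ be the limit. In the mean (4), the weight of each fixed iterate tends to zero. Hence $y^{(k)}\to|\bar x|$, and $\bar x$ solves (1). Any solution $x$ gives a constant sequence from the initial pair $(x,|x|)$, so $x=\bar x$. □

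Theorem 1 also turns a pointwise condition on eigenvalues into global convergence.

**Corollary 1.** *Let $\Omega\subset\mathbb R^n$ be compact and convex. Let $T$ be continuously differentiable near $\Omega$, with $T(\Omega)\subseteq\Omega$. If no $T'(z)$, $z\in\Omega$, has an eigenvalue in $[1,\infty)$, then for every $z_0\in\Omega$ the sequence*

$$z_k=\frac1{H_k}\sum_{j=1}^k\frac{Tz_{k-j}}{j}$$

*converges to a fixed point, with error $O(k^{-1/2})$.*

*Proof.* By compactness, the singular values of $I-tT'(z)$ are at least some $\sigma>0$ for all $z\in\Omega$ and $t\in[0,1]$. Choose $\delta>0$ so that

$$\|Tv-Tw-T'(w)(v-w)\|\le\tfrac\sigma2\|v-w\|$$

for $v,w\in\Omega$ with $\|v-w\|\le\delta$. Let $L>0$ be a Lipschitz constant of $T$ on $\Omega$. Then case (b) of Theorem 1 holds with $\kappa=2L/\sigma$. Take $u_k=Tz_{k-1}$ and $d=1$. □

Kellogg [18] used a related eigenvalue condition to prove uniqueness of fixed points. Such conditions do not in general control global dynamics, as the counterexamples to the Markus–Yamabe conjecture show [19].

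**Corollary 2.** *Let $\Omega\subseteq\mathbb R^n$ be a product of closed intervals, with projection $\Pi$. Let $F:\Omega\to\mathbb R^n$ be Lipschitz and a uniform P-function, that is, for some $\mu>0$,*

$$\max_i\,(v_i-w_i)(F_i(v)-F_i(w))\ge\mu\|v-w\|^2\qquad(v,w\in\Omega).$$

*Put $Tv=\Pi(v-F(v))$, and fix $v_0\in\Omega$ and $d\ge1$. Define $v_k$ by (5) with $(u_k)_i=(Tz^{k,i})_i$. Here each entry of $z^{k,i}$ is the corresponding entry of an arbitrarily chosen $v_p$ with $\max\{0,k-d\}\le p<k$. Then $v_k$ converges to the unique solution of $v=\Pi(v-F(v))$, with error $O(k^{-1/2})$.*

*Proof.* Let $L_F\ge1$ be a Lipschitz constant of $F$. Let $z=v-w\ne0$ and $f=F(v)-F(w)$. Then $Tv-Tw=\Lambda(z-f)$ for some diagonal $\Lambda$ with entries in $[0,1]$, and

$$v-w-t(Tv-Tw)=(I-t\Lambda)z+t\Lambda f.$$

Choose $i$ with $z_if_i\ge\mu\|z\|^2$. Then $z_i$ and $f_i$ have the same sign, and both have modulus at least $\mu\|z\|/L_F$. The same bound holds for each of their convex combinations. This proves (3) with $\kappa=(1+L_F)L_F/\mu$.

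For $k>d$ we have, entrywise, $|z^{k,i}-v_k|\le\sum_{p=k-d+1}^k|v_p-v_{p-1}|$. Hence (8) holds with $L=\sqrt n\,\kappa$, and Theorem 1 applies. □

With $\Omega=\mathbb R^n_+$ and $F$ affine, Corollary 2 covers every linear complementarity problem with a P-matrix, see [5]. Each coordinate uses only its own component of $F$. No step size, derivative or linear solve is required, and the delay bound need not be known.

## 3 The m-Block BAS Method

The HBAS method uses all earlier iterates. If a bound on $\kappa(A)$ is known, finitely many copies of the second block in (2) are enough.

Introduce $y_1=\dots=y_m=|x|$ and $W=(I,\dots,I)^T\in\mathbb R^{mn\times n}$. With $D(x)=\operatorname{diag}(\operatorname{sign}x)$, (1) becomes

$$\begin{bmatrix}A&-\frac1mW^T\\-WD(x)&I\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix}.$$

We split this matrix as in [1], with shift $0$ for $x$ and shift $\alpha_i\ge0$ for $y_i$.

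**The $m$-block BAS iteration method:** From any $x^{(0)},y_1^{(0)},\dots,y_m^{(0)}$, compute for $k=0,1,\dots$

$$x^{(k+1)}=A^{-1}\Big(b+\frac1m\sum_{i=1}^my_i^{(k)}\Big),\qquad y_i^{(k+1)}=\frac{|x^{(k)}|+\alpha_iy_i^{(k)}}{1+\alpha_i}. \tag{12}$$

We first treat general stationary weights. Call $a_1,a_2,\dots\ge0$ *admissible* if $\sum_ja_j=1$, $a_2\ge a_3\ge\cdots$, and $a_j$ decays at least geometrically. Denote

$$r_k=\sum_{j>k}a_j,\qquad \varepsilon(a)=\max_j\,ja_j,$$

and consider

$$v_k=\sum_{j=1}^ka_jTv_{k-j}+g_k\qquad(k\ge0). \tag{13}$$

The terms $g_k$ carry the initial data. A start from the single vector $v_0$ corresponds to $g_k=r_kv_0$.

**Theorem 3.** *Let $T$ be a self-map of a Banach space satisfying (3) for all $v,w$. Let the weights be admissible, and suppose that, for some $\varepsilon,N>0$,*

$$ja_j\le\varepsilon e^{-2j/N}\quad(j\ge1),\qquad 10\kappa\varepsilon\le1. \tag{14}$$

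*If $\|g_k-r_kTv_0\|\le Ge^{-k/N}$ for all $k\ge0$, then (13) converges to the unique fixed point $v^*$, and*

$$\|v_k-v^*\|\le(20\kappa+3)(N+1)Ge^{-k/N}.$$

*In particular, admissible weights with $\kappa\varepsilon(a)<1/10$ give linear convergence from every single starting vector.*

*Proof.* Let $\rho=e^{-1/N}$. Put $u_k=Tv_k$ for $k\ge0$, $u_k=u_0$ for $k<0$, and $f_k=g_k-r_ku_0$. Then $v_k=\sum_{j\ge1}a_ju_{k-j}+f_k$. Fix $K\ge1$ and let

$$M=\max_{0\le l<k\le K}\frac{\|u_k-u_l\|}{\rho^l\sqrt{k-l}}.$$

The bound $\|u_k-u_l\|\le M\rho^l\sqrt{k-l}$ then holds for negative $l$ too.

For $0\le l<k\le K$, let $h=k-l$ and $t=\sum_{j\le h}a_j=\sum_{j\ge1}(a_j-a_{j+h})\in[0,1]$. Then

$$v_k-v_l-t(u_k-u_l)=\sum_{j=1}^ha_j(u_{k-j}-u_k)-\sum_{j\ge1}(a_j-a_{j+h})(u_{l-j}-u_l)+f_k-f_l.$$

The first sum has norm at most $2\varepsilon M\rho^l\sqrt h$, and $\|f_k-f_l\|\le2G\rho^l\sqrt h$.

Put $\psi(j)=\rho^{-j}\sqrt j$ for $j>0$ and $\psi(j)=0$ otherwise. The second sum has norm at most $M\rho^lS$, where

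$$S=\sum_{j\ge1}|a_j-a_{j+h}|\psi(j)\le2a_{1+h}\psi(1)+\sum_{j\ge1}a_j\big(\psi(j)-\psi(j-h)\big).$$

Here we used that only the difference with $j=1$ can be negative. By (14), $2a_{1+h}\psi(1)\le\varepsilon$, and the terms with $j\le h$ contribute at most $2\varepsilon\sqrt h$. For $j>h$, the inequality $1-\rho^h\le\sqrt{h/N}$ gives

$$\psi(j)-\psi(j-h)\le\rho^{-j}\big(h/\sqrt j+\sqrt{hj/N}\big).$$

So these terms contribute at most

$$\varepsilon h\sum_{j>h}j^{-3/2}+\varepsilon\sqrt{h/N}\sum_{j\ge1}j^{-1/2}e^{-j/N}\le(2+\sqrt\pi)\varepsilon\sqrt h.$$

Thus $S\le7\varepsilon\sqrt h$. By (3), $M\le\kappa(9\varepsilon M+2G)$, so $M\le20\kappa G$ for every $K$.

In particular, $\|u_{l+1}-u_l\|\le20\kappa G\rho^l$ for all $l$. Since $1/(1-\rho)\le N+1$, the limit $v^*$ of $(u_l)$ satisfies $\|u_l-v^*\|\le20\kappa G(N+1)\rho^l$. By (14),

$$\sum_ja_j\rho^{-j}\le1+\sum_ja_j\frac jNe^{j/N}\le1+\varepsilon.$$

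Hence $\|v_k-v^*\|\le\big(20\kappa(1+\varepsilon)(N+1)+1\big)G\rho^k$, which gives the stated bound. By (3) with $t=0$ and $t=1$, $v^*$ is the unique fixed point.

For the last assertion, take $\varepsilon=1/(10\kappa)$. Because $a_j$ decays geometrically, (14) holds and $\sup_kr_ke^{k/N}<\infty$ once $N$ is large. □

To apply this to (12), let $T$ be as in Lemma 2, $\theta_i=1/(1+\alpha_i)$ and $v_k=\frac1m\sum_iy_i^{(k)}$. Then $|x^{(k+1)}|=Tv_k$. Solving the recursions for $y_i^{(k)}$ gives (13) with

$$a_1=0,\qquad a_j=\frac1m\sum_{i=1}^m\theta_i(1-\theta_i)^{j-2}\quad(j\ge2), \tag{15}$$

where $0^0=1$. These weights are admissible. Moreover $g_0=v_0$ and, for $k\ge1$,

$$r_k=\frac1m\sum_i(1-\theta_i)^{k-1},\qquad g_k=\frac1m\sum_i(1-\theta_i)^{k-1}\big(\theta_i|x^{(0)}|+(1-\theta_i)y_i^{(0)}\big). \tag{16}$$

**Theorem 4.** *Let (1) be uniquely solvable and $\kappa=\kappa(A)$. Let $m\ge160\kappa$, $\alpha_i=2^i-1$ and $N=2^{m+2}$. Then (12) converges from all initial vectors, and*

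$$\|x^{(k+1)}-x^*\|\le40(1+\kappa)^3(N+1)E_0\,e^{-k/N},$$

*where $E_0$ is the largest of $\|x^{(0)}-x^*\|$ and the numbers $\|y_i^{(0)}-|x^*|\|$. With $m=\lceil160\kappa\rceil$, this means $2^{O(1+\kappa)}$ steps per digit, independently of $n$.*

*Proof.* Here $\theta_i=2^{-i}\le\frac12$ and $2/N\le\theta_i/2$. With $s_i=j\theta_i/2$, (15) gives

$$ja_je^{2j/N}\le\frac8m\sum_is_ie^{-s_i}\le\frac{16}m\sum_i\int_{s_i/2}^{s_i}e^{-s}\,ds\le\frac{16}m.$$

So (14) holds with $\varepsilon=16/m$.

The vectors $|x^{(0)}|$ and $y_i^{(0)}$ lie within $(1+\kappa)E_0$ of $Tv_0$, and $(1-\theta_i)^{k-1}\le2e^{-k/N}$. By (16) we may take $G=2(1+\kappa)E_0$. Now apply Theorem 3 and $\|x^{(k+1)}-x^*\|\le\kappa\|v_k-|x^*|\|$. □

## 4 Counterexamples and Lower Bounds

In this section, exact examples are used to test the sharpness of the preceding results. The first lemma uses cyclic P-matrices, as in the eigenvalue theory of Kellogg [20].

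**Lemma 4.** *Every nonreal $\zeta\in\mathbb C$ is an eigenvalue of a real matrix $A$ for which (1) is uniquely solvable.*

*Proof.* Let $\omega=(\zeta+1)/(\zeta-1)$. Replacing $\zeta$ by $\bar\zeta$ if necessary, assume $\operatorname{Im}\omega>0$. Choose an odd $n\ge3$ so large that

$$c=\frac{\operatorname{Im}\omega}{\sin(\pi/n)}>1,\qquad a=\operatorname{Re}\omega+c\cos(\pi/n)>0.$$

Let $Q=aI+cZ$, where $Z$ is the cyclic shift of order $n$. Then $\omega=a+ce^{\mathrm i\pi(n-1)/n}$ is an eigenvalue of $Q$, and the only real eigenvalue is $a+c>1$. Hence $A=(Q+I)(Q-I)^{-1}$ is defined and has the eigenvalue $\zeta$. For $D=\operatorname{diag}(d_i)$ with $|d_i|\le1$,

$$\det\big((A-D)(Q-I)\big)=\prod_i\big(a(1-d_i)+1+d_i\big)+c^n\prod_i(1-d_i)>0.$$

Now apply Lemma 1. □

In the AVE examples below, $x^*=(1,\dots,1)^T$ and $b=Ax^*-x^*$. We call an iteration *unstable* if initial data arbitrarily close to $x^*$, in all blocks, lead to $\|x^{(k)}-x^*\|_\infty\ge1$ for some $k$. Until that happens the iterates are positive, so the errors obey a real linear recursion. To prove instability it is therefore enough to find an unbounded complex solution of that recursion, take its real or imaginary part, and scale it down.

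**Theorem 5.** *Let $\beta\ne1$ be real. In (4), replace $1/(j+1)$ by $(j+1)^{-\beta}$, and $H_k$ by $P_k=\sum_{j\le k}j^{-\beta}$. The resulting iteration is unstable for some uniquely solvable AVE.*

*Proof.* Along an eigenvector of $A^{-1}$ with eigenvalue $\lambda$, equal initial errors in $x$ and $y$ give the amplitudes

$$q_0=1,\qquad q_1=\lambda,\qquad q_{k+1}=\frac\lambda{P_k}\sum_{j=1}^kj^{-\beta}q_{k-j}\quad(k\ge1).$$

By Lemma 4, it suffices to find a nonreal $\lambda$ for which $q_k(\lambda)$ is unbounded. The $q_k$ are polynomials with nonnegative coefficients, and $1\le q_k(2)\le q_k(3)\le3^k$. We claim that there are $\ell_k\to\infty$ and $c,C>0$ such that, for large $k$,

$$c\,\ell_k\le\log q_k(2)\le\log q_k(3)\le C\ell_k. \tag{17}$$

If $\beta>1$, choose $J$ with $P_J\ge\frac34P_\infty$. For $k\ge J$ we have $q_{k+1}(2)\ge\frac32\min_{k-J\le i<k}q_i(2)$. Hence $q_k(2)\ge(3/2)^{\lfloor k/(J+1)\rfloor}$, and (17) holds with $\ell_k=k$.

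If $\beta<1$, then $P_{\lfloor\gamma k\rfloor}/P_k\to\gamma^{1-\beta}$ for $0<\gamma<1$. Choose $\gamma\le\frac12$ with $\gamma^{1-\beta}<\frac16$ and $(1-\gamma)^{1-\beta}>\frac34$. For large $k$,

$$q_{k+1}(2)\ge\tfrac32\min_{\gamma k\le i<k}q_i(2),\qquad q_{k+1}(3)\le\tfrac12\max_{i<k}q_i(3)+3\max_{i\le(1-\gamma)k}q_i(3).$$

Take $\sigma,\tau>0$ with $\gamma^\sigma=\frac23$ and $(1-\gamma)^\tau=\frac16$. By induction, $q_k(2)\ge c'(k+1)^\sigma$ and $q_k(3)\le C'(k+1)^\tau$ for suitable $c',C'>0$. So (17) holds with $\ell_k=\log k$.

By subharmonicity,

$$\frac{\log q_k(2)}{\ell_k}\le\frac1{2\pi}\int_0^{2\pi}\frac{\log^+|q_k(2+e^{\mathrm i\vartheta})|}{\ell_k}\,d\vartheta.$$

The integrand is at most $C$, because $|q_k(\lambda)|\le q_k(3)$ for $|\lambda|\le3$. If $q_k(\lambda)$ were bounded for every nonreal $\lambda$, the integral would tend to zero by dominated convergence. This contradicts (17). □

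The next result shows that the threshold $\kappa\varepsilon(a)<1/10$ in Theorem 3 is sharp up to a factor of 50, for every admissible sequence.

**Theorem 6.** *(i) For any admissible weights, some linear map of the Euclidean plane satisfies (3) with $\kappa=5/\varepsilon(a)$ and makes (13), with $g_k=r_kv_0$ and $v_0\ne0$, unbounded. For the weights (15), with any $\alpha_i\ge0$, one may take $\kappa=5em$.*

*(ii) For every $m$, there is a uniquely solvable AVE for which (12) is unstable for all $\alpha_1,\dots,\alpha_m\ge0$.*

*Proof.* (i) Let $s(w)=\sum_ja_jw^j$ for $|w|<1$. Choose $J$ with $Ja_J=\varepsilon(a)$, and put $r=1-1/J$. Then

$$(1-r^2)s'(r)\ge\frac{3}{4e}\,\varepsilon(a). \tag{18}$$

This is clear for $J=1$. For $J\ge2$, it follows from $1-r^2\ge3/(2J)$ and $s'(r)\ge a_Jr^{J-1}\sum_{j=2}^Jj\ge a_JJ^2/(2e)$.

If $|\operatorname{Im}s|\le\eta$ on the disk, the Schwarz–Pick lemma for $\tanh\big(\pi(s-s(r))/(4\eta)\big)$ gives $(1-r^2)s'(r)\le4\eta/\pi$. Since $4/(5\pi)<3/(4e)$, some value $\zeta=s(w_0)$ has $|\operatorname{Im}\zeta|>\varepsilon(a)/5$.

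On $\mathbb C=\mathbb R^2$, the map $Tv=v/\zeta$ satisfies $|v-tTv|=|\zeta-t|\,|Tv|$. So (3) holds with $\kappa=5/\varepsilon(a)$. If $(v_k)$ were bounded, (13) would give

$$\Big(1-\frac{s(w)}\zeta\Big)\sum_{k\ge0}v_kw^k=\frac{1-s(w)}{1-w}\,v_0\qquad(|w|<1). \tag{19}$$

At $w_0$ the left side is zero and the right side is not. Hence $(v_k)$ is unbounded.

For the weights (15), take $j=\lfloor1/\theta_1\rfloor+1$. Then $j\theta_1\ge1$ and $(1-\theta_1)^{j-2}\ge1/e$, so $\varepsilon(a)\ge1/(em)$.

(ii) Let $\mathcal F$ consist of the holomorphic functions on the unit disk with $|f|\le1$ and $|f'(0)|\ge3/(4e^2m)$. By Montel's theorem, $\mathcal F$ is compact. Each member takes a nonreal value, and by Hurwitz's theorem the members taking a given value form an open subset. Hence there are nonreal $\zeta_1,\dots,\zeta_p$ such that every $f\in\mathcal F$ takes one of them.

By Lemma 4 and a direct sum, some uniquely solvable AVE has a matrix $A$ with all these eigenvalues. For any $\alpha_i\ge0$, (18) shows that $s\big((w+r)/(1+rw)\big)$ belongs to $\mathcal F$. So $s$ takes some value $\zeta_\nu$. Equal positive initial blocks give $g_k=r_kv_0$ in (16). By the argument at (19), the linear error recursion is then unbounded along an eigenvector for $\zeta_\nu$. □

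Finally, no choice of weights removes the exponential cost under (3), even if the weights are signed or adaptive. The proof is the classical potential theory argument for linear iterations [14]. See [21] for related recent lower bounds.

**Theorem 7.** *For every $\kappa>0$ there are a real Hilbert space, a linear map $T$ satisfying (3), and a unit vector $v_0$ with the following property. If*

$$v_{k+1}\in v_0+\operatorname{span}\{Tv_i-v_i:\ i\le k\}\qquad(k\ge0),$$

*then the distance of $v_k$ from the fixed point $0$ is at least $\tanh^k(\pi\kappa/4)$. In particular, halving the error takes at least $(e^{\pi\kappa/2}-1)/3$ steps.*

*Proof.* Let $\nu$ be the harmonic measure of the strip $|\operatorname{Im}\zeta|<1/\kappa$ at the point $1$. Regard $L^2(\nu;\mathbb C)$ as a real space, and put $(Tv)(\zeta)=v(\zeta)/\zeta$ and $v_0=1$. On the boundary $|\zeta-t|\ge1/\kappa$, so (3) holds.

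By induction, $v_k(\zeta)=p(1/\zeta)$ for a polynomial $p$ of degree at most $k$ with $p(1)=1$. The function

$$f(\zeta)=p(1/\zeta)\tanh^k(\pi\kappa\zeta/4)$$

is holomorphic in the strip, and bounded and continuous on its closure. On the boundary $|f|=|v_k|$. Hence

$$\tanh^k(\pi\kappa/4)=\Big|\int f\,d\nu\Big|\le\|v_k\|.$$

The last assertion follows from $\log\coth x\le2/(e^{2x}-1)$ and $\log2>2/3$. □

## 5 Conclusions

With harmonic weights in its second block and no shift in its first, the BAS iteration converges globally exactly when the AVE is uniquely solvable. No other power law is stable on this whole class, and no fixed number of blocks in (12) is enough. The underlying theorem also covers Lipschitz uniform P-function problems with bounded delays, and smooth self-maps of compact convex sets with no Jacobian eigenvalue in $[1,\infty)$.

These results concern the range of convergence, and no practical speed is claimed. The HBAS method stores all iterates, and our constant in Theorem 2 is doubly exponential in a power of $\kappa(A)$. Theorem 4 uses $O(1+\kappa)$ blocks and $2^{O(1+\kappa)}$ steps per digit. Theorems 6(i) and 7 show that these orders are optimal for general maps satisfying (3). We have not determined whether they are optimal for the AVE alone.
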